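# Near-Optimal Experimental Design for Sparse Linear Models with Power Law Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian experimental design chooses measurements by their expected information gain. For priors with power law tails, this criterion is the entropy of a high-dimensional mixture which may not even have a covariance. We consider priors that are Gaussian given $q$ scale variables, whose logarithms are jointly log-concave with bounded variances and otherwise arbitrarily dependent. Sparse linear models with Student's t potentials and any filter matrix are of this kind. We prove that the information gain of every fixed linear design lies between two values of an averaged Gaussian score, whose noise levels differ by a factor polylogarithmic in $q$. The score is therefore accurate to $O(\log\log q)$ nats per measurement, and this order is attained. Given a list of scalar measurements and a sampler for the scales, we find in randomized polynomial time a design within $O(\log\log q)$ nats per measurement of the best non-adaptive design of equal size. With Cauchy potentials, design by the standard variational Gaussian approximation can lose order $\log q$. The proofs use the recently established Kannan–Lovász–Simonovits inequality.

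## 1 Introduction

Filter responses of natural images decay by a power law, and the large ones occur in clusters. Seeger and Nickisch [25] argue that measurement designs should be optimized for these statistics. They fit a Gaussian to the posterior of a sparse linear model (SLM), and rank candidate measurements by the information gain under this fit. Their work leaves open how close the resulting design comes to the optimum for the prior itself.

The question is hardest where compressive sensing has most to offer. Independent coefficients of infinite variance are compressible, while Laplace coefficients are not [13]. But with infinite variance there is no covariance to approximate, the posterior can be multimodal, and no efficient method is known for computing the marginal likelihood. Information-based design has been pursued through approximate entropies [8], finite Gaussian mixtures [7], and bounds derived from logarithmic Sobolev inequalities [11, 18]. Exact asymptotics are available for independent priors and Gaussian random designs [23]. We know of no previous guarantee for arbitrary designs and power law priors which improves on the error of order $\log q$ nats per measurement that comes from bounding all $q$ latent scales uniformly.

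We reduce this error to order $\log\log q$, without doing any posterior inference. Our assumption is that the log-scales have a log-concave law with bounded marginal variances. A convexity theorem of [25] implies this for Student's t and Laplace SLMs, whatever the filters (Section 2). Our main result compares the information gain with the score of an oracle who knows the scales: the two differ by at most a polylogarithmic change of the noise level (Section 3). No incoherence condition is placed on the design. For scalar candidates, we then maximize the score up to a constant number of nats per measurement (Section 4). Finally, we show that a single Gaussian fit cannot achieve such a guarantee (Section 5).

All guarantees concern designs fixed before the image is measured, as is the case for a sampling pattern optimized offline. They bound information gain, not reconstruction error.

## 2 Sparse Priors. Scale Models

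An image $u\in\mathbb R^n$ is observed through a design $X\in\mathbb R^{m\times n}$ at noise precision $\rho=\sigma^{-2}$:
$$
y=\sqrt\rho\,Xu+\eta,\qquad \eta\sim N(0,I).
$$
The *information gain* is the mutual information $\mathcal I(X,\rho):=\mathrm I[u;y]=\mathrm H[y]-\mathrm H[\eta]$, where $\mathrm H$ is differential entropy. Logarithms are natural, and $C$ denotes universal constants.

We call the prior a *scale model of spread* $v\ge1$ if $u\,|\,x\sim N(0,G(x))$ for a random vector $x\in\mathbb R^q$ of log-scales, such that:

- **(S1)** $G(x)\succeq0$ is continuously differentiable, $\partial_iG\succeq0$ for all $i$, and $\sum_i\partial_iG\preceq G$.
- **(S2)** The law of $x$ is log-concave, possibly on an affine subspace, and $\mathrm{Var}[x_i]\le v$ for all $i$.

Integrating (S1) along a segment gives $G(x)\preceq e^{\|x-x'\|_\infty}G(x')$. Condition (S2) places no restriction on correlations. It allows exponential tails for $x_i$, hence power law tails for $u$.

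### 2.1 Sparse Linear Models

An SLM prior is $P(u)\propto\prod_{i=1}^q t(s_i)$, where $s=Bu$ and $B\in\mathbb R^{q\times n}$ has rank $n$. Scale parameters are absorbed into the rows $b_i^T$ of $B$. Suppose that
$$
t(s)=\int N(s\,|\,0,e^{x})\,e^{-W(x)}\,dx,\qquad W:\mathbb R\to\mathbb R\ \text{ convex}. \tag{1}
$$
Student's t potentials with $\nu>0$ degrees of freedom have $W(x)=\nu(x+e^{-x})/2$, the case $\nu=1$ being the Cauchy potential. Laplace potentials have $W(x)=e^x/2-x$.

**Theorem 1.** *Let $t$ be bounded, integrable, and of the form (1). Then the SLM prior is a scale model whose spread depends on $t$ only, and not on $B$, $n$ or $q$.*

*Proof.* Given $x$, the image is Gaussian with covariance $G=A^{-1}$, where $A=\sum_ie^{-x_i}b_ib_i^T$. The matrices $\partial_iG=e^{-x_i}Gb_ib_i^TG$ sum to $G$, which is (S1). The density of $x$ is proportional to $e^{-\Phi}$, where
$$
\Phi(x)=\sum\nolimits_iW(x_i)+\psi(x),\qquad \psi(x)=\tfrac12\log|A|+\tfrac12\sum\nolimits_ix_i .
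$$
By [25, Theorem 1, parts (1) and (4)], $\log|A|$ is convex in $x$, and $0\le e^{-x_i}b_i^TGb_i\le1$. Hence $\Phi$ is convex, and $\partial_i\psi\in[0,\frac12]$.

Given the other coordinates, the density of $x_i$ is therefore proportional to a function between $e^{-W(x_i)-(x_i)_+/2}$ and $e^{-W(x_i)+(x_i)_-/2}$. The upper function is integrable, since $t$ is integrable and $t(0)<\infty$. It is log-concave on each half-line, so it has a finite second moment. This bounds $\mathrm E[x_i^2]$ in terms of $W$. ∎

Log-concavity in the log-scales has been used before, for gradient fields [6] and for sections of the cross-polytope [20]. The bounds in the proof show that $\Phi(x)-\Phi(0)\ge c\|x\|_1-c'q$ everywhere, and $|\Phi(x)-\Phi(0)|\le c'\|x\|_1$ on the unit cube, with $c,c'>0$ depending on $W$. If $W$ can be evaluated, $x$ can therefore be drawn in polynomial time by log-concave sampling [19].

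There are many other scale models. Overcomplete sparse coding has $G=\sum_ie^{x_i}d_id_i^T$, which satisfies (S1) for any dictionary. Clustered sparsity arises if each $x_i$ is a sum of $h$ independent log-concave variables of bounded variance, shared among coefficients in any pattern, so that $v=O(h)$. Multiplicative cascades on wavelet trees [26] motivate this construction.

## 3 Information Gain of Scale Models

In this section, we compare the information gain with the *oracle score*
$$
\Delta(X,\rho):=\tfrac12\,\mathrm E\log|K(x)|,\qquad K(x):=I+\rho XG(x)X^T .
$$
This is a Gaussian design score, averaged over the prior law of the scales. It equals $\mathrm I[u;y\,|\,x]$, so the chain rule gives
$$
\mathcal I(X,\rho)=\Delta(X,\rho)+\mathrm I[x;y]. \tag{2}
$$
Define the effective dimension $d(X,\rho):=\mathrm E\,\mathrm{tr}(I-K^{-1})\le m$. It is nondecreasing in $\rho$ and equals $2\,\partial\Delta/\partial\log\rho$. For $L\ge1$, therefore,
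$$
\tfrac12d(X,\rho)\log L\;\le\;\Delta(X,L\rho)-\Delta(X,\rho)\;\le\;\tfrac m2\log L. \tag{3}
$$

### 3.1 Comparison Results

**Theorem 2.** *Consider a scale model with $q$ scales and spread $v$. For $0<\varepsilon\le1$, let*
$$
\ell:=3+\log(q/\varepsilon),\qquad L:=(v\ell)^{C\sqrt v},
$$
*with $C$ a sufficiently large universal constant. For every fixed design $X\in\mathbb R^{m\times n}$ and every $\rho>0$:*

1. $\Delta(X,\rho)\le\mathcal I(X,\rho)\le\Delta(X,L\rho)+\varepsilon$.
2. $0\le\mathcal I(X,\rho)-\Delta(X,\rho)\le\frac m2\log L+\varepsilon$.

For bounded spread, the error is $O(\log\log q)$ nats per measurement, at all noise levels. The proof has two ingredients. Let $C_P\ge8$ be a universal constant for which the Kannan–Lovász–Simonovits (KLS) inequality holds (Appendix A.1), and put
$$
\theta:=(2C_Pv)^{-1/2}.
$$
The first ingredient says that $K(x)$, whose mean may be infinite, is close to a deterministic matrix in all but a few directions.

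**Theorem 3.** *For every scale model of spread $v$ and every $X$, $\rho$, there is a deterministic matrix $\bar K\succeq I$ such that $Y:=\log(\bar K^{-1/2}K(x)\bar K^{-1/2})$ satisfies*
$$
\mathrm E\sinh(\theta Y)=0,\qquad \mathrm E\,\mathrm{tr}\sinh^2(\theta Y)\le d(X,\rho).
$$

The second ingredient says that an observation of small effective dimension reveals little about the scales.

**Theorem 4.** *There is a universal $C_1\ge1$ such that, with $\ell$ and $\varepsilon$ as above:*

1. *Let $\xi$ be isotropic and log-concave in dimension at most $q$, and let $p(y|\xi)$ be a positive likelihood, continuously differentiable in $\xi$. If $\mathcal J:=\mathrm E\|\nabla_\xi\log p(y|\xi)\|^2$, then $\mathrm I[\xi;y]\le2C_1\ell^2\mathcal J+\varepsilon$.*
2. *In a scale model of spread $v$, let $S=\rho XG(x)X^T$ and $y'\,|\,x\sim N(0,Q+S)$, where $Q\succ0$ is deterministic. Then*
$$
\mathrm I[x;y']\le C_1v\ell^2\,\mathrm E\,\mathrm{tr}\big[S(Q+S)^{-1}\big]+\varepsilon .
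$$

These theorems are proved in Appendices A.2 and A.3. On its own, Theorem 4 loses $\ell^2$ nats per effective dimension. We first add noise shaped like $\bar K$, which hides all but a fraction of order $\ell^{-2}$ of these dimensions.

*Proof of Theorem 2.* The lower bound is (2), and part (2) follows from part (1) and (3). For the upper bound, put
$$
S=\rho XGX^T,\qquad \Lambda=2C_1v\ell^2,\qquad L_0=(e\Lambda)^{1/\theta},\qquad d=d(X,L_0\rho).
$$
Take $\bar K$ and $Y$ from Theorem 3 at precision $L_0\rho$, so that now $K=I+L_0S$. Since $|\sinh t-t|\le\sinh^2t$, we have $|\mathrm E\,\mathrm{tr}\,Y|\le d/\theta$. Hence
$$
\tfrac12\log|\bar K|\le\Delta(X,L_0\rho)+d/(2\theta). \tag{4}
$$

Let $y'$ be $y$ plus independent $N(0,\bar K-I)$ noise. Then $\mathrm H[y]\le\mathrm H[y']=\mathrm H[y'|x]+\mathrm I[x;y']$. These entropies are finite, as the densities are bounded and $\mathrm E\log(1+\|u\|)<\infty$. Put $R=\bar K^{-1/2}S\bar K^{-1/2}$. Theorem 4(2) and $\mathrm{tr}[R(I+R)^{-1}]\le\log|I+R|$ give
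$$
\mathcal I(X,\rho)\le\tfrac12\log|\bar K|+\Lambda\,\mathrm E\log|I+R|+\varepsilon. \tag{5}
$$

Let $Z=e^Y$. The matrix $O=K^{1/2}\bar K^{-1/2}Z^{-1/2}$ is orthogonal, and $L_0R=Z^{1/2}\tilde\Pi Z^{1/2}$ with $\tilde\Pi=O^T(I-K^{-1})O$. Here $0\preceq\tilde\Pi\preceq I$ and $\mathrm E\,\mathrm{tr}\,\tilde\Pi=d$.

Write $\lambda_j$ for the eigenvalues of $Y$. We have $Z\preceq e^{1/\theta}I+Z_+$, where $Z_+$ is the part of $Z$ with $\theta\lambda_j>1$. Using $\log|I+P+P'|\le\mathrm{tr}\,P+\log|I+P'|$ for $P,P'\succeq0$,
$$
\log|I+R|=\log\big|I+\tilde\Pi^{1/2}Z\tilde\Pi^{1/2}/L_0\big|
\le\frac{e^{1/\theta}}{L_0}\mathrm{tr}\,\tilde\Pi+\sum_{\theta\lambda_j>1}\log\Big(1+\frac{e^{\lambda_j}}{L_0}\Big).
$$
Now $\log(1+w)\le w^\theta/\theta$, and $e^t\le2\sinh^2t$ for $t\ge1$. By Theorem 3,
$$
\mathrm E\log|I+R|\le\frac{d}{\Lambda^{1/\theta}}+\frac{2d}{e\theta\Lambda}\le\frac{2d}{\theta\Lambda}.
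$$
Combining this with (4), (5) and (3),
$$
\mathcal I(X,\rho)\le\Delta(X,L_0\rho)+\frac{5d}{2\theta}+\varepsilon\le\Delta\big(X,(e^6\Lambda)^{1/\theta}\rho\big)+\varepsilon .
$$
Finally, $(e^6\Lambda)^{1/\theta}\le L$ for $C$ large enough. ∎

### 3.2 Sharpness

The factor $L$ cannot be replaced by a constant, and log-concavity cannot be dropped.

**Theorem 5.**

1. *Let $k\ge1$, and let $u$ have $q=4^k$ independent standard Cauchy coordinates. There is a design with $m=k2^k$ rows such that $\Delta(X,k)\le2m$ and $\mathcal I(X,k)\ge\frac m2\log k-m$.*
2. *There are priors with $G=\mathrm{diag}(e^{x_i})$ and independent two-valued $x_i$ of bounded variance, and designs with two rows, for which $\mathcal I-\Delta=\Omega(\log q)$.*

The proof is in Appendix A.4. In part (1), the error per measurement is at least $\frac12\log\log q-C$. By (3), Theorem 2(1) then needs $L$ of order at least $\log q$.

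## 4 Design Algorithms

In this section, we choose $m$ out of $N$ candidate rows. For a selection $J$, let $X_J$ be the design and $K_J(x)=I+\rho X_JG(x)X_J^T$. By Theorem 2, it is enough to maximize $\mathrm E\log|K_J(x)|$.

For a single matrix, Nikolov's relaxation [22] finds a principal minor within a factor $e^{O(m)}$ of the largest. Applying it to one draw of $x$ would overfit, by favouring candidates whose scales happen to be large. We instead learn one sampling density $w$ over the candidates, shared by all $x$, and temper the determinant. With $\alpha:=\theta/3$, define
$$
\mu_{x,w}(J)\propto|K_J(x)|^\alpha\prod\nolimits_{j\in J}w_j\quad(|J|=m),\qquad
\Omega:=\Big\{w:\ \sum\nolimits_jw_j=1,\ w_j\ge\tfrac1{2N}\Big\}.
$$

> **Algorithm 1** (Design by tempered volume sampling)
>
> Initialize $w_j=1/N$. Repeat $8N^2$ times:
>
> 1. Draw fresh log-scales $x$ from the prior.
> 2. Draw $J\sim\mu_{x,w}$ and record it.
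> 3. Add $(4N^2\sqrt m\,w_j)^{-1}$ to $w_j$ for each $j\in J$, then project $w$ onto $\Omega$.
>
> Return a recorded $J$, chosen uniformly at random.

**Theorem 6.** *For any scale model of spread $v$ and any $N\ge m$ candidate rows, with probability at least $0.9$, the output of Algorithm 1 satisfies*
$$
\Delta(X_J,\rho)\ge\max_{|J'|=m}\Delta(X_{J'},\rho)-Cm\sqrt v
$$
*and*
$$
\mathcal I(X_J,\rho)\ge\max_{|J'|=m}\mathcal I(X_{J'},\rho)-Cm\sqrt v\,\log\big(v(3+\log q)\big).
$$

The proof is in Appendix A.5. Step 2 can be done to total variation error $\delta$ with a number of arithmetic operations polynomial in $N$, $\log(1/\delta)$ and $\max_J\log\|K_J(x)\|$ [1]. Sampling errors of order $N^{-2}$ in both steps change the success probability by an arbitrarily small constant. The algorithm thus runs in polynomial time, given routines for drawing $x$ and evaluating $G$. Section 2.1 provides these for SLMs.

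Even for Gaussian priors, it is NP-hard to come within $cm$ nats of the optimum, for some $c>0$. Indeed, maximum subdeterminant is the limit of large $\rho$, and it is hard to approximate within an exponential factor [10]. For bounded spread, the loss in Theorem 6 is therefore within a factor $O(\log\log q)$ of this barrier.

### 4.1 Block Candidates

In magnetic resonance imaging, a candidate is a block of rows, and Theorem 6 does not apply. However, $\Delta$ is monotone and submodular as a function of the set of blocks, being an average of Gaussian scores. Thus $k'$ greedy steps attain a fraction $1-e^{-k'/k}$ of the best score of $k$ blocks [21].

Let all blocks have equal size, and let $\mathcal I_*$ be the best information gain of $k$ blocks, comprising $m$ rows. Theorem 2 gives two guarantees:

- After $k$ greedy steps, the information gain is at least $(1-1/e)(\mathcal I_*-\frac m2\log L-\varepsilon)$.
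- Take $\lceil k\log(1/\delta)\rceil$ greedy steps for $\Delta(\cdot,L\rho)$, and acquire each chosen block $\lceil L\rceil$ times. The information gain is at least $(1-\delta)(\mathcal I_*-\varepsilon)$.

Scores can be replaced by sample averages at an arbitrarily small additive cost. By KLS and (6) below, $\mathrm{Var}[\log|K|]\le C_Pvm^2$ for any design with $m$ rows, so polynomially many draws suffice.

## 5 Gaussian Fits and Power Law Priors

In this section, we explain why a single Gaussian fit to the prior cannot replace the average over scales. Let $u$ have $n=q$ independent standard Cauchy coordinates, and let $\rho=1$. For one row $a^T$, the variable $a^Tu$ is Cauchy with scale $\|a\|_1$. Its information gain depends on $\|a\|_1$ only, and is at least $\log(4\pi\|a\|_1)-\frac12\log(2\pi e)\ge\log\|a\|_1$.

Take any Gaussian fit, with covariance $\Sigma$, and let $j$ maximize $\Sigma_{jj}$. Averaging over signs shows that some $a\in\{\pm n^{-1/2}\}^n$ has $a^T\Sigma a\le\Sigma_{jj}$. The fit ranks the coordinate vector $e_j$ at least as high as $a$. Yet $e_j$ gains $O(1)$ nats, while $a$ gains at least $\frac12\log q$.

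Refitting after each measurement does not repair this. Let $q=m+m^2$. Offer the $m$ rows $2e_j^T$, $j\le m$, and $m$ flat rows of unit norm, supported on disjoint blocks of $m$ further coordinates. Each candidate may be used once. Run the sequential method of [25, Section 6] with Cauchy potentials.

As long as only point measurements have been taken, the variational criterion separates over coordinates. Every unmeasured coordinate has the unique stationary width $\gamma_i=1$, by the formula in [25, Appendix A.6]. An unused point candidate then scores $\log5$, and a flat one $\log2$. The method selects all point measurements and gains $O(m)$ nats. The flat rows gain at least $\frac m2\log m$, so Algorithm 1 attains a fraction $1-o(1)$ of the optimum with the probability stated in Theorem 6. This example does not bear on the imaging design experiments of [25], which use Laplace potentials.

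### 5.1 Prediction without Incoherence

Theorem 2 also applies to variable density sampling. Draw rows independently from any distribution on any finite dictionary. Let
$$
H_k=\mathrm H[y_k\,|\,y_{<k},X],\qquad H_k^{\circ}=\mathrm H[y_k\,|\,y_{<k},X,x]
$$
be the expected log-losses on the next measurement, for the Bayes predictor and for the oracle. Both are nonincreasing in $k$ by exchangeability, and $H_k\ge H_k^\circ$. Theorem 2 with $\varepsilon=1$ gives $\sum_{k\le2m}(H_k-H_k^\circ)\le m\log L+1$. Averaging over $m<k\le2m$,
$$
H^\circ_{2m}\le H_{2m}\le H^\circ_m+\log L+1 .
$$
For bounded spread, the Bayes predictor is thus within $O(\log\log q)$ nats of an oracle who knows all scales and has half as many measurements, however coherent the dictionary.

## 6 Discussion

We have shown that for priors with log-concave log-scales of bounded variance, the information gain of a fixed design can be approximated from prior draws of the scales alone. With scalar candidates, it can be maximized to within $O(\log\log q)$ nats per measurement. The guarantees hold for infinite-variance priors and for strongly dependent sparsity patterns.

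Three questions remain open. The order $\log\log q$ is sharp for the oracle score, but we do not know whether every efficient method must incur it. Our bounds do not cover policies which adapt to the image being measured. Finally, a few nats about the largest coefficients can dominate the squared error under a power law prior, so guarantees for reconstruction will need further ideas.

## Appendix A. Details and Proofs

### A.1 Results Used

We rely on the following facts. A random vector is isotropic if it has mean zero and identity covariance.

- **(F1) KLS inequality** [5]. If $\xi$ is isotropic and log-concave, then $\mathrm{Var}[f(\xi)]\le C_P\,\mathrm E\|\nabla f\|^2$ for all locally Lipschitz, square integrable $f$, with $C_P$ universal.
- **(F2) Tails** [19]. A log-concave real variable of variance at most $v$ deviates from its mean by more than $t\sqrt v$ with probability at most $e^{1-t}$.
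- **(F3) Covariance under Gaussian observation** [16]. Let $\xi\in\mathbb R^r$ be isotropic and log-concave, $z_t=\sqrt t\,\xi+g$ with independent $g\sim N(0,I)$, and $V_t=\mathrm{Cov}[\xi|z_t]$. Then $V_t\preceq I/t$. For a universal $C_1\ge1$ and $t\le1/(C_1\log^2(r+1))$, we have $P(\|V_t\|\ge2)\le e^{-1/(C_1t)}$.
- **(F4) Gaussian channel identities** [14]. For any $\xi$ with finite fourth moments, $\frac{d}{dt}\mathrm I[\xi;z_t]=\frac12\mathrm E\,\mathrm{tr}\,V_t$ and $\frac d{dt}\mathrm E\,\mathrm{tr}\,V_t=-\mathrm E\,\mathrm{tr}\,V_t^2$.
- **(F5) Strong log-concavity** [4]. If $\pi$ is $t$-strongly log-concave and $\pi'=f\pi$ is a probability measure, then
$$
\tfrac t2\|\mathrm E_{\pi'}\xi-\mathrm E_\pi\xi\|^2\le\mathrm D[\pi'\|\pi]\le\tfrac1{2t}\mathrm E_{\pi'}\|\nabla\log f\|^2,
$$
where $\mathrm D$ is relative entropy.
- **(F6) Tempered determinants** [1]. For $K\succ0$ and $0\le\alpha\le1$, the function $\log\sum_{|J|=m}|K_J|^\alpha\prod_{j\in J}w_j$ is concave for $w>0$. The basis exchange walk for the corresponding distribution $\mu$, started at $J_0$, reaches total variation error $\delta$ in $O(m\log(1/(\delta\mu(J_0))))$ steps.
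- **(F7) Selection from a stream** [17, proof of Theorem 1]. Let $U_1,U_2,\dots$ be independent with law $w$, and let $p\ll w$. Using independent extra randomness, one can select an index $\tau$ such that $U_\tau\sim p$ and $\mathrm E\log\tau\le\mathrm D[p\|w]+2$.

We also need one consequence of (S1) and (S2). Write $x=\mathrm Ex+T\xi$ with $\xi$ isotropic and log-concave, so that $\sum_aT_{ia}^2\le v$ for each $i$. For deterministic $Q\succ0$, put
$$
S=\rho XGX^T,\quad K=Q+S,\quad \Pi=K^{-1/2}SK^{-1/2},\quad D_a=K^{-1/2}\frac{\partial K}{\partial\xi_a}K^{-1/2}.
$$
Then
$$
0\preceq\Pi\preceq I,\qquad \sum\nolimits_aD_a^2\preceq v\,\Pi. \tag{6}
$$
To see this, let $P_i=K^{-1/2}(\partial K/\partial x_i)K^{-1/2}$. By (S1), $P_i\succeq0$ and $\sum_iP_i\preceq\Pi\preceq I$. Since $D_a=\sum_iT_{ia}P_i$,
$$
\begin{pmatrix}I&D_a\\D_a&\sum_iT_{ia}^2P_i\end{pmatrix}\succeq\sum_i\begin{pmatrix}1&T_{ia}\\T_{ia}&T_{ia}^2\end{pmatrix}\otimes P_i\succeq0 .
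$$
Taking the Schur complement gives $D_a^2\preceq\sum_iT_{ia}^2P_i$, which is Kadison's inequality. Summing over $a$ proves (6). This step is the reason why only marginal variances enter our results.

### A.2 Proof of Theorem 3

We adapt the matrix Poincaré argument of [2, 15]. In place of the mean of $K$, we centre at a nonlinear barycentre, in the manner of Karcher.

For $\bar K\succ0$, define $Y$ as in the theorem and let $\Psi(\bar K)=\mathrm E\,\mathrm{tr}\cosh(\theta Y)$. Locally uniformly in $\bar K$, we have $\|Y\|\le\|x\|_\infty+\text{const}$. Moreover $\mathrm Ee^{2\theta\|x\|_\infty}<\infty$ by (F2), since $2\theta\le1/(2\sqrt v)$. All expectations below are therefore finite, and $\Psi$ may be differentiated under the expectation. As $\|Y\|\ge\|\log\bar K\|-\|\log K\|$, the function $\Psi$ is coercive. Let $\bar K$ be a minimizer, and put $Z=e^Y$, $F=\sinh(\theta Y)$.

Replace $\bar K$ by $\bar K^{1/2}e^{tM}\bar K^{1/2}$ for symmetric $M$. The spectrum of $Z$ becomes that of $e^{-tM/2}Ze^{-tM/2}$, so the derivative of $\Psi$ at $t=0$ is $-\theta\,\mathrm E\,\mathrm{tr}(FM)$. Hence $\mathrm EF=0$.

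We have $F=f(Z)$, where $f(z)=(z^\theta-z^{-\theta})/2$ is operator monotone. Since $K\succeq I$ gives $Z\succeq\bar K^{-1}$, we find $0=\mathrm Ef(Z)\succeq f(\bar K^{-1})$. Therefore $\bar K\succeq I$.

Use the notation of (6) with $Q=I$, and let a tilde denote conjugation $O^T(\cdot)O$ by the orthogonal matrix $O=K^{1/2}\bar K^{-1/2}Z^{-1/2}$. Then $\partial Z/\partial\xi_a=Z^{1/2}\tilde D_aZ^{1/2}$. In an eigenbasis of $Y$, the divided difference formula for matrix functions gives
$$
\Big(\frac{\partial F}{\partial\xi_a}\Big)_{jk}=\frac{\sinh\theta\lambda_j-\sinh\theta\lambda_k}{2\sinh((\lambda_j-\lambda_k)/2)}\,(\tilde D_a)_{jk},
$$
with the limiting value for $\lambda_j=\lambda_k$. The denominator is at least $|\lambda_j-\lambda_k|$ in absolute value. By convexity of $\cosh$, the square of the quotient is then at most $\frac{\theta^2}2(\cosh^2\theta\lambda_j+\cosh^2\theta\lambda_k)$. Using (6) and $\cosh^2=1+\sinh^2$,
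$$
\sum_a\Big\|\frac{\partial F}{\partial\xi_a}\Big\|_{\rm F}^2\le\theta^2\,\mathrm{tr}\Big[(I+F^2)\sum_a\tilde D_a^2\Big]\le\theta^2v\,(\mathrm{tr}\,\Pi+\mathrm{tr}\,F^2).
$$
Apply (F1) to each entry of $F$. Since $C_P\theta^2v=\frac12$, we obtain $\mathrm E\,\mathrm{tr}\,F^2\le\frac12(d(X,\rho)+\mathrm E\,\mathrm{tr}\,F^2)$. This is the claim. ∎

### A.3 Proof of Theorem 4

Bounds on mutual information by Fisher information go back to Efroimovich; see [3] for log-concave priors. A log-concave law need not satisfy any logarithmic Sobolev inequality. We obtain one by conditioning on a weak Gaussian observation, as in stochastic localization [9, 12], and show that the cost of conditioning is small on average over $y$.

We begin with part (1), assuming $\mathcal J<\infty$. Let $z_t$ be as in (F3), independent of $y$ given $\xi$, and put $t_0=1/(C_1\ell^2)\le1/9$. Then
$$
\mathrm I[\xi;y]=\mathrm I[z_{t_0};y]+\mathrm I[\xi;y\,|\,z_{t_0}].
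$$
Let $V_t'=\mathrm{Cov}[\xi|z_t,y]$, and
$$
\phi(t):=\mathrm E\,\mathrm{tr}(V_t-V_t')=\mathrm E\big\|\mathrm E[\xi|z_t,y]-\mathrm E[\xi|z_t]\big\|^2 .
$$
Given $z_{t_0}$, the law of $\xi$ is $t_0$-strongly log-concave. Conditioning further on $y$ multiplies its density by a factor proportional to $p(y|\xi)$. Averaging (F5),
$$
\mathrm I[\xi;y\,|\,z_{t_0}]\le\frac{\mathcal J}{2t_0},\qquad \phi(t_0)\le\frac{\mathcal J}{t_0^2}.
$$

We propagate the second bound backwards in time. Let $\bar V_t=\mathrm E[V_t'|z_t]$, so that $0\preceq\bar V_t\preceq V_t$. Apply (F4) both unconditionally and given $y$. By Jensen's inequality,
$$
-\phi'(t)=\mathrm E\,\mathrm{tr}\big(V_t^2-V_t'^{\,2}\big)\le\mathrm E\,\mathrm{tr}\big[(V_t+\bar V_t)(V_t-\bar V_t)\big].
$$
The last trace is at most $4\,\mathrm{tr}(V_t-\bar V_t)$ if $\|V_t\|\le2$, and always at most $q/t^2$. By (F3), for $t\le t_0$,
$$
-\phi'(t)\le4\phi(t)+qt^{-2}e^{-1/(C_1t)}.
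$$
As $e^{4t_0}\le2$, integration gives $\phi(t)\le2(\mathcal J/t_0^2+qC_1e^{-\ell^2})$ on $(0,t_0]$. Using (F4) again,
$$
\mathrm I[z_{t_0};y]=\mathrm I[\xi;z_{t_0}]-\mathrm I[\xi;z_{t_0}|\,y]=\frac12\int_0^{t_0}\phi\,dt\le\frac{\mathcal J}{t_0}+qe^{-\ell^2}.
$$
Since $qe^{-\ell^2}\le\varepsilon$, part (1) follows.

For part (2), the likelihood is $N(0,K)$ with $K=Q+S$. Its Fisher information has trace $\frac12\sum_a\mathrm{tr}\,D_a^2$, which is at most $\frac v2\,\mathrm{tr}\,\Pi$ by (6). ∎

### A.4 Proof of Theorem 5

For part (1), both $\mathcal I$ and $\Delta$ add over independent diagonal blocks. It suffices to construct one block of size $k\times2^k$ and take $2^k$ copies. Let its columns be $2^{-k}\omega$, for all $\omega\in\{\pm1\}^k$.

A Cauchy variable has scale $e^{x_i}=g^{-2}$ with $g\sim N(0,1)$, and
$$
\mathrm E\log(1+c^2/g^2)\le(2\pi)^{-1/2}\int_{\mathbb R}\log(1+c^2/t^2)\,dt=\sqrt{2\pi}\,c .
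$$
Subadditivity of $\log|I+\cdot|$ over columns, with $c=k2^{-k}$, gives $\Delta\le\frac12\,2^k\sqrt{2\pi}\,c\le2k$.

The characteristic function of $Xu$ at $\zeta$ is $\exp(-\mathrm E|\zeta^T\omega|)$, for uniform $\omega$. Hence $Xu$ has the law of the LePage series $\frac2\pi\sum_j\omega^{(j)}/\Gamma_j$. Here the $\Gamma_j$ are the points of a unit rate Poisson process on $(0,\infty)$, and the $\omega^{(j)}$ are independent uniform sign vectors.

Given $\Gamma$, the $k$ coordinates of this series are independent, with characteristic function $\chi(t)=\prod_j\cos(2t/(\pi\Gamma_j))$. We have
$$
\mathrm E\,\chi(t)^2=\exp\Big(-\int_0^\infty\sin^2\frac{2t}{\pi s}\,ds\Big)=e^{-|t|}.
$$
By Plancherel's identity, their conditional density $p$ satisfies $\mathrm E\|p\|_2^2=1/\pi$. Adding noise does not increase the $L^2$ norm of a density, and entropy is at least $-\log\|p\|_2^2$. At $\rho=k$, Jensen's inequality therefore gives
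$$
\mathcal I\ge\mathrm H[y|\Gamma]-\mathrm H[\eta]\ge k\log(\pi\sqrt k)-\tfrac k2\log(2\pi e)\ge\tfrac k2\log k-k .
$$

For part (2), let $x_i=6\log q$ with probability $1/q$, and $x_i=0$ otherwise. The variances are bounded uniformly in $q$. Let $\rho=1$, and let column $i$ of $X$ be the unit vector at angle $\pi i/q$. With probability at least $1/e$, exactly one $x_i$ is nonzero, and its index is uniform. Its contribution to $y$ has order $q^3$, while all others together have order $\sqrt q$. The line through $y$ then identifies the index with probability $1-o(1)$. Fano's inequality gives $\mathrm I[x;y]\ge(1/e-o(1))\log q$, and (2) concludes the proof. ∎

### A.5 Proof of Theorem 6

We regard $J=(j_1,\dots,j_m)$ as an ordered tuple of distinct candidates, and give $\mu_{x,w}$ a uniformly random order. The main step is a bound on overfitting. Selection bias is commonly bounded by relative entropy [24], using exponential moments which are not available here. We use Theorem 3 on nested random pools of candidates instead.

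**Lemma.** *Let $J$ be jointly distributed with $x$, let $w$ be a probability vector, and put $\kappa=\mathrm E\,\mathrm D[\mathrm{Law}(J|x)\,\|\,w^{\otimes m}]$. If $x'$ is an independent copy of $x$, then*
$$
\mathrm E\big[\log|K_J(x)|-\log|K_J(x')|\big]\le(3\kappa+16m)/\theta .
$$

*Proof.* Take $m$ independent streams $(U_{k,i})_{i\ge1}$ of draws from $w$, independent of $(x,x')$. For $k=1,\dots,m$ in turn, use (F7) to select $j_k=U_{k,\tau_k}$ with law $\mathrm{Law}(j_k|x,j_{<k})$. The pair $(x,J)$ has the required distribution, and the chain rule gives
$$
\sum\nolimits_k\mathrm E\log\tau_k\le\kappa+2m. \tag{7}
$$

For $l\ge0$, pool $l$ is the design with the $m2^l$ rows $U_{k,i}$, $i\le2^l$, counted with repetition. Conditionally on the streams, let $K^{(l)}$, $\bar K^{(l)}$ and $Y_l$ be the matrices of Theorem 3 for this pool. Let $E_l$ be the set of selected positions in pool $l$, with $E_{-1}=\emptyset$, and let $r_l=|E_l\setminus E_{l-1}|$.

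For a set $E$ of positions in pool $l$, put
$$
\varphi_l(E,x)=\log|K^{(l)}_{E}(x)|-\log|\bar K^{(l)}_{E}|,
$$
where the subscript denotes a principal submatrix. This is the sum of the logarithms of the generalized eigenvalues of the restricted pair. By Cauchy interlacing, $\varphi_l(E_l,x)-\varphi_l(E_{l-1},x)$ lies between the sums of the $r_l$ smallest and the $r_l$ largest eigenvalues of $Y_l(x)$. For any $t_l\ge0$, its absolute value is thus at most $r_lt_l+\mathrm{tr}(|Y_l(x)|-t_l)_+$.

Subtract the same increment at $x'$, so that the $\bar K^{(l)}$ terms cancel, and sum over $l$:
$$
\log\frac{|K_J(x)|}{|K_J(x')|}\le\sum_{l\ge0}\Big[2r_lt_l+\mathrm{tr}(|Y_l(x)|-t_l)_++\mathrm{tr}(|Y_l(x')|-t_l)_+\Big].
$$
Choose $t_l=(l+1)/\theta$. The first terms sum to $\frac2\theta\sum_k(\lceil\log_2\tau_k\rceil+1)$, whose expectation is at most $(3\kappa+10m)/\theta$ by (7).

For the other terms, use $(|\lambda|-t_l)_+\le\frac2\theta e^{-l-1}\sinh^2(\theta\lambda)$. The pools are independent of $x$ and of $x'$. By Theorem 3, each trace has expectation at most $\frac2\theta e^{-l-1}m2^l$. The two series together contribute at most $4m/((e-2)\theta)\le6m/\theta$. ∎

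We now prove the theorem. Let $\Delta_*$ be the maximal score, attained at $J_*$. Define
$$
f(w)=\mathrm E\log\sum\nolimits_J|K_J(x)|^\alpha\prod\nolimits_kw_{j_k},
$$
where the sum runs over ordered tuples of distinct candidates. If $J\sim\mu_{x,w}$, then $f(w)=\alpha\,\mathrm E\log|K_J(x)|-\kappa$, with $\kappa$ as in the lemma. Since $\alpha=\theta/3$, the lemma gives
$$
2\alpha\,\mathrm E\,\Delta(X_J,\rho)\ge f(w)-16m/3. \tag{8}
$$

The vector $w_j=\frac1{2N}+\frac1{2m}1_{\{j\in J_*\}}$ lies in $\Omega$. Retaining only the $m!$ orderings of $J_*$ in the sum,
$$
\max\nolimits_\Omega f\ge2\alpha\Delta_*-m\log(2e). \tag{9}
$$

By (F6), $f$ is concave. The vector with entries $1_{\{j\in J\}}/w_j$ is an unbiased estimate of $\nabla f(w)$, of norm at most $2N\sqrt m$ on $\Omega$. The diameter of $\Omega$ is at most $\sqrt2$. Algorithm 1 is projected stochastic gradient ascent with the standard step size for these bounds. By the regret bound of [27], a uniformly chosen iterate satisfies
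$$
\mathrm Ef(w)\ge\max\nolimits_\Omega f-\frac{\sqrt2\cdot2N\sqrt m}{\sqrt{8N^2}}\ge\max\nolimits_\Omega f-m .
$$
Together with (8) and (9), this gives $\mathrm E[\Delta_*-\Delta(X_J,\rho)]\le13m/\theta$. The difference is nonnegative, so Markov's inequality proves the first assertion. The second follows from Theorem 2(2) with $\varepsilon=1$. ∎

## References

1. N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.
2. R. Aoun, M. Banna, P. Youssef. Matrix Poincaré inequalities and concentration. *Adv. Math.* 371, 2020.
3. E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.
4. S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.
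5. P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026. See also K. Balasubramanian, S. Kasiviswanathan, arXiv:2610.07728.
6. D. Brydges, T. Spencer. Fluctuation estimates for sub-quadratic gradient field actions. *J. Math. Phys.* 53, 2012.
7. W. Carson, M. Chen, M. Rodrigues, R. Calderbank, L. Carin. Communications-inspired projection design with application to compressive sensing. *SIAM J. Imaging Sci.* 5, 2012.
8. H. Chang, Y. Weiss, W. Freeman. Informative sensing. arXiv:0901.4275, 2009.
9. Y. Chen, R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
10. M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer. On largest volume simplices and sub-determinants. *SODA*, 2015.
11. M. Doumbouya, A. Vidard, O. Zahm. Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282, 2026.
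12. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
13. R. Gribonval, V. Cevher, M. Davies. Compressible distributions for high-dimensional statistics. *IEEE Trans. Inf. Theory* 58, 2012.
14. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005. For the second derivative: M. Payaró, D. Palomar, *ibid.* 55, 2009.
15. D. Huang, J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli* 27, 2021.
16. B. Klartag, J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. *Bull. Amer. Math. Soc.* 62, 2025.
17. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64, 2018.
18. F. Li, A. Belhadji, Y. Marzouk. Nonlinear Bayesian optimal experimental design using logarithmic Sobolev inequalities. arXiv:2402.15053, 2024.
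19. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
20. P. Nayar, T. Tkocz. On a convexity property of sections of the cross-polytope. arXiv:1810.02038, 2018.
21. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14, 1978.
22. A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.
23. G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65, 2019.
24. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
25. M. Seeger, H. Nickisch. Large scale variational inference and experimental design for sparse generalized linear models. arXiv:0810.0901.
26. M. Wainwright, E. Simoncelli, A. Willsky. Random cascades on wavelet trees and their use in analyzing and modeling natural images. *Appl. Comput. Harmon. Anal.* 11, 2001.
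27. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
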